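\documentclass[aps,pre,amsmath,amsfonts,floatfix]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\PP{{\cal P}}\def\NN{{\cal N}}\def\HH{{\cal H}}\def\CC{{\cal C}}
\def\RR{{\cal R}}\def\EE{{\cal E}}
\def\E{\mathbb E}\def\XOR{\mathrm{XOR}}\def\Poi{\mathrm{Poi}}
\newcommand{\beq}{\begin{equation}}\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{How far can the recognition of rare SAT formulas be pushed?\\
Matching bounds at large $K$, assuming that noisy XORSAT is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Satisfiable $K$-SAT formulas with $N$ variables and $M=\alpha N$ clauses are exponentially rare at large $\alpha$, yet most of them can be recognized and solved in polynomial time. We determine two limits of this phenomenon. First, an efficient test mistakes only a fraction $e^{-(\theta_K-o_\alpha(1))M}$ of them for typical formulas, where $\theta_K\sim K(K+1)/4^{K+1}$ is an explicit relative entropy. If 3-XORSAT with polynomially small noise is pseudorandom, this exponent is optimal for large $K$. For nearly satisfiable formulas it is then optimal for every $K\ge3$, with $\theta_3=\log(7/4)$. Second, for large $K$ a solution can be found when $\alpha\ge32\cdot4^K$. Under a quantitative exponential hardness assumption on noisy XORSAT, none can be found when $2^K\log2\le\alpha\le4^{(1-\epsilon)K}$. Both lower bounds come from a construction that turns noisy parity equations into clauses satisfied by the unknown assignment.
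\end{abstract}

\maketitle

\section{Introduction}

Far above the satisfiability threshold a random $K$-SAT formula almost never has a solution. Feige's hypothesis \cite{Fe02} states that no efficient algorithm can reject most formulas while accepting all the satisfiable ones. Altarelli, Monasson and Zamponi \cite{AMZ} asked what happens if only a fraction $p$ of the satisfiable formulas has to be accepted. Their replica computation indicates that the uniform distribution on satisfiable formulas is close to the planted one, on which Warning Propagation succeeds \cite{FMV}. They concluded that every constant $p<1$ can be reached at large clause-to-variable ratio $\alpha$, by an algorithm that also finds a solution. Coja-Oghlan, Krivelevich and Vilenchik \cite{CKV} then proved that a fraction $1-o(1)$ of the satisfiable formulas can be solved when $\alpha$ is a large enough constant.

Two quantities are left undetermined by these works: how close $p$ can be to one, and how large $\alpha$ has to be. Since the distributions are already close at ratios of order $2^K$, one could expect such ratios to suffice. This scaling is indeed stated for a related random process in \cite[Remark 1]{KSV}.

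The available evidence of hardness concerns other distributions. Biased plantings that hide their solution were studied with statistical mechanics in \cite{BA02,KMZ}, and are hard for statistical query algorithms \cite{FPV,Ah26}. The unbiased planting belongs to the easiest class of \cite{FPV}, and is easy to detect at fixed $K$ \cite{Be}. Low-degree lower bounds are known below the threshold \cite{BH}. The reductions of \cite{FPV,BHLM} go from planted formulas to noisy parity equations, and therefore give algorithms. We know of no earlier tight bound on either quantity.

In this work we give a reduction in the opposite direction. Assuming that noisy XORSAT (also called sparse LPN) is hard, it determines for large $K$ the exponential rate of the best possible $1-p$ at large $\alpha$. Under a second, exponential hardness assumption it shows that the ratio needed to find a solution is $4^{K+o(K)}$, essentially the square of the threshold. Some assumption is unavoidable, since both limits disappear if $\mathrm P=\mathrm{NP}$. The reduction and the matching algorithms are unconditional.

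That a parity equation implies a clause is an old observation \cite{Fe02,BA02}. However, a wrong equation can give a violated clause, and the resulting formula is then of no use for the study of satisfiable ones. Our main step removes the noise while keeping a prescribed distribution of clauses, including the clauses that have a single true literal.

\section{Definitions}
\label{sec:def}

A formula $F$ is a list of $M=\alpha N$ clauses, with $\alpha\ge1$. A clause consists of indices $i_1,\dots,i_K\in[N]$ and negation bits $s_1,\dots,s_K$. Its {\it pattern} under $x\in\{0,1\}^N$ is the vector $z$ with $z_j=x_{i_j}+s_j \bmod 2$, and the clause is satisfied if $z\ne0$. We write $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. The {\it density} of a law $Q$ on patterns is $q=2^KQ$. Logarithms are natural and $H$ denotes entropy. Unless stated otherwise, $K$ and $\alpha$ are fixed as $N\to\infty$. Algorithms may be randomized, and we ignore immaterial roundings. We use the following distributions:
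\begin{itemize}
\item $\PP_{unif}$ is uniform over all formulas;
\item $\PP_{sat}$ is uniform over the $\NN_{sat}$ satisfiable formulas;
\item $\PP_Q$ is obtained by drawing a uniform {\it root} $x$ and then independent clauses, each with uniform indices and an independent pattern of law $Q$;
\item $\PP_{plant}=\PP_U$, where $U$ is uniform over the nonzero patterns.
\end{itemize}
Each assignment satisfies $\NN_f=[N^K(2^K-1)]^M$ formulas. The number of solutions of $F$ is $\NN_s[F]$.

A {\it test} is a polynomial time algorithm that answers SAT or UNSAT, and answers UNSAT with probability bounded away from zero under $\PP_{unif}$. Its {\it error} is the probability that it answers UNSAT under $\PP_{sat}$. This is the quantity $1-p$ in Hypothesis $1_p$ of \cite{AMZ}.

Call $Q$ {\it pairwise uniform} if $\E_Q\chi_S=0$ for $|S|=1,2$. Let $Q^*$ have maximal entropy among the pairwise uniform laws with $Q(0)=0$, and put
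\beq
\theta_K=\log(2^K-1)-H(Q^*) .
\eeq
We show in Appendix~\ref{app:Q} that $\theta_3=\log(7/4)$ and $\theta_K\sim K(K+1)/4^{K+1}$.

An instance of $\XOR_k(m,\eta)$ has a uniform secret $x\in\{0,1\}^N$ and $m$ independent equations. Each equation lists $k$ independent uniform indices and the sum modulo 2 of the corresponding bits of $x$, flipped with probability $\eta$. In a {\it null} instance the right-hand sides are independent fair bits. We use a decision hypothesis, for odd $k\ge3$, and a search hypothesis.

\vskip5pt
{\sc Hypothesis $\mathsf D_k$:} {\it For some $b>0$, every polynomial time algorithm has advantage $o(1)$ in distinguishing $\XOR_k(N^{2k/5},N^{-b})$ from a null instance.}
\vskip5pt
{\sc Hypothesis $\mathsf S$:} {\it For every $\epsilon>0$ there are an odd $k\ge3$ and $b>0$ such that, for every large enough constant $\Delta$, every polynomial time algorithm finds the secret of $\XOR_k(\Delta N,\Delta^{-b})$ with probability at most $\exp(-\Delta^{-\epsilon}N)$ for large $N$.}
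\vskip5pt

Assumptions of the first kind are common in cryptography \cite{Al,ABW}. The number of equations in $\mathsf D_k$ is well below the value $N^{k/2}$ at which spectral methods succeed. Hypothesis $\mathsf S$ is more demanding, because it is quantitative. To our knowledge the available attacks, spectral or based on Gaussian elimination (see \cite{BHLM,CSZ}), cost a factor $e^{\delta N}$ in time or in success probability, with $\delta$ at least of order $\eta\Delta^{-2/(k-2)}$ up to logarithms. Hypothesis $\mathsf S$ would survive if this $\delta$ were raised to any absolute constant power.

\begin{theorem}\label{th:error}
(a) Let $K\ge3$ and $\xi>0$. For large enough $\alpha$ there is a test that answers UNSAT with probability $1-o(1)$ under $\PP_{unif}$ and has error at most $e^{-(\theta_K-\xi)M}$.

(b) Assume $\mathsf D_3$. For all large enough $K$ and all $\alpha$, every test has error at least $e^{-\theta_KM-N\log2-o(N)}$.
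\end{theorem}

\begin{theorem}\label{th:ratio}
(a) For large enough $K$ and $\alpha\ge32\cdot4^K$, a polynomial time algorithm finds a solution of $F\sim\PP_{sat}$ with probability $1-o(1)$.

(b) Assume $\mathsf S$ and let $0<\epsilon<1/2$. For large enough $K$ and $2^K\log2\le\alpha\le4^{(1-\epsilon)K}$, every polynomial time algorithm finds a solution of $F\sim\PP_{sat}$ with probability at most $\exp(-2^{-\epsilon K}N)$ for large $N$.
\end{theorem}

The lower bounds are the main contribution; the two algorithms adapt known methods. Clauses of logarithmic width are treated in Section~\ref{sec:log}, and nearly satisfiable formulas in Section~\ref{sec:energy}.

We allow repeated variables in a clause, unlike \cite{AMZ}. This does not affect the two theorems. Under $\PP_{sat}$, a clause conditioned on all the others is uniform on a set that contains at least half of all clauses. Hence, for every set $B$ of clauses,
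\beq\label{cond}
\PP_{sat}(\text{clause }c\in B\mid\text{other clauses})\le2\,\PP_{unif}(\text{clause }c\in B).
\eeq
So with probability at least $(1-K^2/N)^M$, which is bounded away from zero, no clause has a repetition. The same holds under $\PP_{unif}$. Conditioning on this event preserves the statements, a test for the restricted model being extended by answering SAT on all other formulas.

\section{Planting a solution with noisy equations}
\label{sec:red}

\subsection{From equations to clauses}

Fix an odd $L\ge3$ and an integer $t\ge2$. A {\it star} consists of $2t-1$ subsets of $[K]$ of size $L+1$ that share one element, the center, and are otherwise disjoint. A {\it frame} is a family $S_1,\dots,S_m$ of subsets of $[K]$ made of disjoint pieces, each of which is a star or a single set of size at least $L$. Its {\it readings} at noise $\eta$ are
\beq
Y_j=e_j+\sum_{l\in S_j}z_l\pmod 2,
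\eeq
where the $e_j$ are independent bits of mean $\eta$. Every set of a frame has a private element, so the $m$ linear forms are independent. For each $y\in\{0,1\}^m$ the function
\beq\label{elem}
z\mapsto2^m\Pr(Y=y\mid z)
\eeq
is therefore a density. We call a law {\it realizable} if its density is a mixture of such functions.

A realizable law can be planted without knowing the root. Choose a frame and a vector $y$ according to the mixture. Suppose that we have uniform indices $i_1,\dots,i_K$ and the noisy equations $b_j=e_j+\sum_{l\in S_j}x_{i_l}$. Draw the negations uniformly subject to
\beq\label{signs}
\sum_{l\in S_j}s_l=b_j+y_j\qquad(j=1,\dots,m).
\eeq
The pattern is then uniform subject to $\sum_{l\in S_j}z_l=y_j+e_j$. It has density (\ref{elem}) and is independent of the indices. If instead the $b_j$ are independent fair bits, the clause is uniform. Appendix~\ref{app:supply} shows how to obtain the required equations, with the following result.

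\begin{lemma}\label{lem:supply}
Fix an odd $k\ge3$ and $t\ge2$. Put $L=3$ if $k=3$, and $L=k^2$ otherwise. Let $L\le K=O(\log N)$ and $n\ge200K^2M$. Let $Q'$ be realizable at noise $\eta=K\eta_0\le1/4$, with a given mixture. In time polynomial in $n$ and $2^K$ one can map $\XOR_k(2K(K+2t)n,\eta_0)$ to a formula, or to a failure symbol, with the following properties. The secret plays the role of the root.

(a) If $n\ge N\log^2N$, the output is within $o(1)$ of $\PP_{Q'}$ in total variation. On a null instance it is within $o(1)$ of $\PP_{unif}$.

(b) Let $K\ge t$, $\alpha$ and $n/N$ be fixed. Let $\EE$ be an event concerning the root, the formula and independent coins, with $\PP_{Q'}(\EE)\ge e^{-N}$. Then a formula is produced and $\EE$ occurs with probability at least $\PP_{Q'}(\EE)^{2t}\exp(-e^{-\alpha}N-o(N))$.
\end{lemma}

\subsection{Removing the noise}

For a probability vector $\pi$ on $\{L,\dots,K\}$, define a law $Q_\pi$ as follows. Draw $j$ from $\pi$, then a uniform $j$-subset $S$ of $[K]$, then a uniform pattern with $\chi_S(z)=-1$. Clearly $Q_\pi(0)=0$. Using one noisy equation for $S$ would give the zero pattern a density of order $\eta$. The next lemma replaces $\eta$ by an arbitrary fixed power of $K\eta$.

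\begin{lemma}\label{lem:noise}
Fix an odd $L\ge3$ and $t\ge2$. Let $K$ be large enough, let $\eta\le K^{-2}$, and suppose that
\beq\label{close}
\sum_{j=0}^K\Big|\pi_j-2^{-K}\binom Kj\Big|\le2^{-K/3}.
\eeq
Then there is a law $Q'$, realizable at noise $\eta$, such that
\beq\label{dom}
Q'(z)\ge\frac{Q_\pi(z)}{1+3(K\eta)^t}\qquad\text{for all }z .
\eeq
\end{lemma}

The proof is in Appendix~\ref{app:noise}, and its idea is the following. Cut the clause into about $K/L$ blocks and read the parity of each. If at least $t$ readings are odd, the clause is satisfied unless $t$ equations are wrong. The cases with fewer odd readings cannot be dropped, since they contain the patterns with a single true literal. We replace them by conditions on a bounded number of individual literals, each read by a majority vote in a star. The error made by this replacement is divisible, as a polynomial, by the probability of $t$ odd readings. It can therefore be cancelled exactly by a small change in the weight of the safe cases.

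Up to permutations there are $2^{O(K)}$ pairs of a frame and a vector $y$. A mixture satisfying (\ref{dom}) can thus be found by linear programming, in time polynomial in $2^K$ and in the number of digits required. Applying (\ref{dom}) to each clause gives, for every event $\EE$,
\beq\label{domM}
\PP_{Q'}(\EE)\ge e^{-3M(K\eta)^t}\,\PP_{Q_\pi}(\EE).
\eeq
In particular the two distributions are within $3M(K\eta)^t$ in total variation.

We apply the lemma to two laws. The first one, $Q_L$, is obtained by taking $S$ uniform among the sets of size at least $L$. Put $\nu=\sum_{j<L}\binom Kj\le K^L$. Since $\sum_S\chi_S(z)=0$ for $z\ne0$, its density is
\beq\label{qL}
q_L(z)=1+\frac1{2^K-\nu}\sum_{|S|<L}\chi_S(z)\qquad(z\ne0).
\eeq
For large $K$ condition (\ref{close}) holds, and $q_L$ is within $2\nu2^{-K}$ of the density of $U$. Consequently
\beq\label{chi}
\sum_{z\neq0}\frac{U(z)^2}{Q_L(z)}\le1+8K^{2L}4^{-K}.
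\eeq
This estimate is the origin of the scale $4^K$. The second law is $Q^*$.

\begin{lemma}\label{lem:Q}
For every $K\ge3$ we have $Q^*=Q_\pi$ for a probability vector $\pi$ on $\{3,\dots,K\}$. For large $K$ this vector satisfies (\ref{close}).
\end{lemma}

This is proved in Appendix~\ref{app:Q}.

\section{Consequences for $\PP_{sat}$}

\subsection{The error exponent}
\label{sec:error}

We first prove Theorem~\ref{th:error}(a). As in the refutation algorithms of \cite{Fe02,AOW}, the test certifies that the patterns of every assignment are almost pairwise uniform.

For positions $j<l$, let $B^{jl}$ be the $N\times N$ matrix whose entry $(v,w)$ is the sum of $(-1)^{s_j+s_l}$ over the clauses with $i_j=v$ and $i_l=w$. Let $B^j$ be the analogous vector for a single position. Write $\|B\|_{\infty\to1}=\max\sigma^TB\tau$, the maximum being over $\sigma,\tau\in\{\pm1\}^N$. Under $\PP_{unif}$, each $\sigma^TB^{jl}\tau$ is a sum of $M$ independent signs, and exceeds $2\sqrt{NM}$ with probability at most $e^{-2N}$. By a union bound, all the norms $\|B^{jl}\|_{\infty\to1}$ and $\|B^j\|_1$ are at most $2\sqrt{NM}$ with probability $1-o(1)$.

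By Grothendieck's inequality, semidefinite programming gives in polynomial time a number between $\|B\|_{\infty\to1}$ and $2\|B\|_{\infty\to1}$ \cite{AN}. The test answers UNSAT when these numbers and the norms $\|B^j\|_1$ are all at most $4\sqrt{NM}$. In that case the empirical law $Q$ of the patterns of any assignment obeys
\beq\label{cert}
|\E_Q\chi_S|\le4/\sqrt\alpha\qquad(|S|=1,2).
\eeq
For a solution we also have $Q(0)=0$. By compactness, $H(Q)\le H(Q^*)+\xi/2$ when $\alpha$ is large. A formula is determined by an assignment, its indices and its patterns. So the test errs on at most
\beq\label{count}
2^NN^{KM}(M+1)^{2^K}e^{M(H(Q^*)+\xi/2)}
\eeq
formulas. Dividing by $\NN_{sat}\ge\NN_f$ proves (a).

For (b), take $b$ from $\mathsf D_3$ and $t\ge2$ with $bt>1$. Put $L=3$, $\eta_0=N^{-b}$ and $n=N^{1.1}$, so that $M(K\eta)^t\to0$. For large $K$, Lemmas~\ref{lem:supply}--\ref{lem:Q} and (\ref{domM}) map $\XOR_3(N^{6/5},\eta_0)$ to $\PP_{Q^*}$ and null instances to $\PP_{unif}$, up to $o(1)$ in total variation. By $\mathsf D_3$, every test answers UNSAT under $\PP_{Q^*}$ with probability at least some $c>0$.

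By the law of large numbers, the formula drawn from $\PP_{Q^*}$ satisfies, with probability $1-o(1)$,
\beq\label{aep}
\Pr(F\mid x)\le N^{-KM}e^{-MH(Q^*)+o(M)} .
\eeq
Fix a root for which (\ref{aep}) and the answer UNSAT occur together with probability at least $c/2$. All the formulas involved are satisfiable, so
\beq\label{many}
\sum_{F\text{ satisfiable}}\Pr(\text{the test answers UNSAT on }F)\ge\frac c2\,N^{KM}e^{MH(Q^*)-o(M)} .
\eeq
Dividing by $\NN_{sat}\le2^N\NN_f$ proves (b). \qed

\subsection{Comparison with the planted distribution}
\label{sec:compare}

We need a rigorous counterpart of the relative entropy estimate of \cite{AMZ}. Comparisons of this kind also appear in \cite{CKV,ACO,Vy,LY}. From $\PP_{plant}[F]=\NN_s[F]/(2^N\NN_f)$ and Jensen's inequality,
\beq\label{Gamma}
\Gamma\equiv\frac{2^N\NN_f}{\NN_{sat}}=\frac1{\E_{plant}[1/\NN_s]}\le\E_{plant}\NN_s .
\eeq
A formula from $\PP_{sat}$ together with a uniform solution has a joint law bounded by $\Gamma$ times the planted law of formula and root.

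An assignment at distance $yN$ from the root violates a planted clause with probability $[1-(1-y)^K]/(2^K-1)$. With $\gamma=K\alpha/(2^K-1)$ we obtain
\beq\label{EZ}
\Gamma\le\sum_{d=0}^N\binom Nd e^{-N(\gamma/K)[1-(1-d/N)^K]}\le(N+1)e^{N\max_y\phi(y)},
\qquad \phi(y)=H(y)-\frac\gamma K\big[1-(1-y)^K\big].
\eeq
For $y\le1/K$ we have $\phi(y)\le y\log(e/y)-\gamma y/2\le e^{-\gamma/2}$. For $y\ge1/K$ the bracket is at least $1/2$. Hence
\beq\label{G1}
\Gamma\le(N+1)\exp(e^{-\gamma/2}N)\qquad\text{if }\alpha\ge2^{K+1}.
\eeq
Now suppose only that $\alpha\ge2^K\log2$, with $K$ large. Then $e^{-\gamma/2}\le2^{-K/2}$. On $[1/K,K^{-1/2}]$ we have $\phi\le o(1)-\frac12\log2<0$. On $[K^{-1/2},1/4]$ we have $\phi\le H(1/4)-\log2+o(1)<0$. On $[1/4,1]$ we have $\phi\le(3/4)^K$. Therefore
\beq\label{G2}
\Gamma\le(N+1)\exp\big((3/4)^KN\big)\qquad\text{if }\alpha\ge2^K\log2 .
\eeq

\subsection{The ratio needed to find a solution}

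We prove Theorem~\ref{th:ratio}(b); part (a) is proved in Appendix~\ref{app:alg}. Take $k$ and $b$ from $\mathsf S$ applied with $\epsilon/4$. Take $L$ as in Lemma~\ref{lem:supply}, and $t\ge2$ with $bt\ge2$. These constants do not depend on $K$. Put $\Delta=8^K$, $\eta_0=\Delta^{-b}$ and $n=200K^2M$. For large $K$,
\beq
2K(K+2t)n\le\Delta N,\qquad \eta=K\eta_0\le K^{-2},\qquad 3\alpha(K\eta)^t\le4^{-K}.
\eeq

Suppose that an algorithm solves $\PP_{sat}$ with probability $p>\exp(-2^{-\epsilon K}N)$ for infinitely many $N$. Let $\EE$ be the event that its output is exactly the root. Every pair of a formula and one of its solutions has planted probability $1/(2^N\NN_f)$, so
\beq
\PP_{plant}(\EE)=p/\Gamma .
\eeq
The Cauchy--Schwarz inequality and (\ref{chi}) give
\beq
\PP_{plant}(\EE)^2\le\PP_{Q_L}(\EE)\,\big(1+8K^{2L}4^{-K}\big)^M .
\eeq
Let $Q'$ be the law that Lemma~\ref{lem:noise} associates with $Q_L$. By (\ref{domM}) and (\ref{G2}), $\PP_{Q'}(\EE)\ge e^{-\delta N-o(N)}$ with
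\beq
\delta=2\cdot2^{-\epsilon K}+2(3/4)^K+8K^{2L}4^{-\epsilon K}+4^{-K}.
\eeq
Apply Lemma~\ref{lem:supply}(b) and run the algorithm on the resulting formula. This finds the secret of $\XOR_k(\Delta N,\Delta^{-b})$ with probability at least $\exp[-(2t\delta+e^{-\alpha})N-o(N)]$. Since $\epsilon<1/2$ and $3/4<2^{-3/8}$, for large $K$ we have
\beq
2t\delta+e^{-\alpha}<2^{-3\epsilon K/4}=\Delta^{-\epsilon/4}.
\eeq
This contradicts $\mathsf S$. \qed

\subsection{Clauses of logarithmic width}
\label{sec:log}

When $K$ is a large multiple of $\log N$, the losses in the previous argument tend to zero. No exponential assumption is needed, and recognition itself becomes hard.

\begin{theorem}\label{th:log}
Assume $\mathsf D_k$ for infinitely many odd $k$. Fix $C\ge1$ and $\epsilon>0$. Let $K=\lceil C\log_2N\rceil$ and $2^{K+1}N\le M\le4^{(1-\epsilon)K}$, with $M$ computable in time polynomial in $N$. Then every polynomial time algorithm has advantage $o(1)$ in distinguishing $\PP_{sat}$ from $\PP_{unif}$.
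\end{theorem}

\begin{proof}
Here $\gamma\ge2K$. In (\ref{EZ}) the term with $1\le d\le N/K$ is at most $(Ne^{-K})^d$, and the terms with $d>N/K$ add up to at most $2^Ne^{-N}$. So $\Gamma=1+o(1)$, and $\PP_{sat}$ is within $o(1)$ of $\PP_{plant}$.

Choose $k$ for which $\mathsf D_k$ holds and $2k/5>2C+1$, and then $t\ge2$ with $bt>2C+1$. By (\ref{chi}), the $\chi^2$ divergence of $\PP_{plant}$ from $\PP_{Q_L}$ is at most $\exp(8K^{2L}4^{-\epsilon K})-1=o(1)$. By (\ref{domM}), $\PP_{Q_L}$ is within $o(1)$ of $\PP_{Q'}$, with $Q'$ realizable at noise $KN^{-b}$. Lemma~\ref{lem:supply}(a) with $n=200K^2M$ turns a distinguisher for $\PP_{sat}$ into one that contradicts $\mathsf D_k$.
\end{proof}

\section{Finite energy results}
\label{sec:energy}

The analysis of \cite{AMZ} also covers formulas with a small fraction of violated clauses. Let $\PP^{(\epsilon)}_{sat}$ be uniform over the formulas for which some assignment violates at most $\epsilon M$ clauses. For this distribution we obtain the optimal exponent at every width.

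\begin{theorem}\label{th:energy}
Let $K\ge3$ and $\xi>0$. For all small enough $\epsilon>0$ and all large enough $\alpha$, some test has error at most $e^{-(\theta_K-\xi)M}$ under $\PP^{(\epsilon)}_{sat}$. If $\mathsf D_3$ holds, every test has error at least $e^{-(\theta_K+\xi)M}$ under $\PP^{(\epsilon)}_{sat}$ for large $N$.
\end{theorem}

\begin{proof}
Use the test of Section~\ref{sec:error}. The conditions (\ref{cert}) and $Q(0)\le\epsilon$ still imply $H(Q)\le H(Q^*)+\xi/2$ for small $\epsilon$ and large $\alpha$. So (\ref{count}) gives the upper bound.

By Lemma~\ref{lem:Q}, the law $Q'=(1-2\eta)Q^*+2\eta\,2^{-K}$ is realizable with $L=3$, using frames made of a single set. Apply Lemma~\ref{lem:supply}(a) with $\eta=KN^{-b}$ and $n=N^{1.1}$. By $\mathsf D_3$, every test answers UNSAT under $\PP_{Q'}$ with probability bounded away from zero. Since $Q'\to Q^*$, with probability $1-o(1)$ the root violates $o(M)$ clauses and (\ref{aep}) holds. We obtain (\ref{many}), with the sum now over the support of $\PP^{(\epsilon)}_{sat}$. This support has at most $2^N\NN_f\,e^{MH(\epsilon)}$ elements, which gives the lower bound.
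\end{proof}

For $K=3$ the optimal error is $(4/7)^M$ to leading exponential order, as $\epsilon\to0$ and $\alpha\to\infty$. Here $Q^*$ is uniform on the four patterns of odd weight. The error is thus set by the 3-SAT formulas that encode XORSAT systems, the model singled out in the conclusions of \cite{AMZ} as being out of reach of Warning Propagation.

\section{Conclusions}

Under the hypotheses of Section~\ref{sec:def}, the recognition of rare formulas has two limits at large $K$. At large $\alpha$, Hypothesis $1_p$ of \cite{AMZ}, stated for $K$-SAT, is false for $1-p=e^{-(\theta_K-\xi)M}$ and true for $1-p=e^{-(\theta_K+\xi)M}$. Solutions can be found only from the ratio $4^{K+o(K)}$ on. Between the threshold and this ratio, the closeness of $\PP_{sat}$ and $\PP_{plant}$ transfers hardness from one distribution to the other.

Two questions remain open. Lemma~\ref{lem:noise} needs wide clauses, so we have not shown that $\log(7/4)$ is optimal for exactly satisfiable 3-SAT formulas. Also, Theorem~\ref{th:ratio} fixes the base of the exponential but not the subexponential factor, and we do not claim that $32\cdot4^K$ is the best sufficient ratio.

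\appendix

\section{The law of maximal entropy}
\label{app:Q}

We prove Lemma~\ref{lem:Q} and the stated values of $\theta_K$. The maximizer $Q^*$ is unique, hence symmetric under permutations. To show that $Q^*=Q_\pi$ it suffices to check that $\E_{Q^*}\chi_S\le0$ for $|S|\ge3$. Indeed these coefficients add up to $-1$, because $Q^*(0)=0$.

For $K=3$ the only admissible density is $1-\chi_{\{1,2,3\}}$, and $\theta_3=\log(7/4)$.

Let $K\ge4$. With $s=\sum_j(-1)^{z_j}$ we have $\sum_{|S|<3}\chi_S=1+s+(s^2-K)/2\ge(1-K)/2$. By (\ref{qL}), the admissible law $Q_3$ is positive on all $z\ne0$. The same is then true of $Q^*$, since the entropy has infinite slope at the boundary. By Lagrange multipliers and symmetry, $Q^*$ is the law
\beq
G(z)\propto\exp(\lambda_1|z|+\lambda_2|z|^2),\qquad z\in\{0,1\}^K,
\eeq
conditioned on $z\ne0$. Write $m_j=\E_G\chi_S$ for $|S|=j$. Then $\E_{Q^*}\chi_S=(m_j-G(0))/(1-G(0))$, and so $m_1=m_2=G(0)\in(0,1)$. In particular $m_2>m_1^2$. This says that the variance of $|z|$ under $G$ exceeds that of the binomial law on $\{0,\dots,K\}$ with the same mean.

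Suppose that $\lambda_2\le0$. The ratio of the law of $|z|$ to this binomial law is then log-concave, so it is at least one exactly on an interval $[w_1,w_2]$. The mean of $(|z|-w_1)(|z|-w_2)$ is therefore no larger under $G$ than under the binomial law. This contradicts the inequality between the variances.

Hence $\lambda_2>0$. Writing $e^{\lambda_2|z|^2}$ as a Gaussian integral shows that $G$ is a mixture of laws with independent identically distributed bits. Thus $m_j=\E\mu^j$ for a random $\mu\in[-1,1]$, and $m_j\le m_2=G(0)$ for $j\ge3$, as required.

Now let $K\to\infty$. For an admissible $Q$, the relative entropy with respect to $U$ is
\beq\label{KL}
\log(2^K-1)-H(Q)=\sum_{z\ne0}U(z)\,\psi\Big(\frac{Q(z)}{U(z)}\Big),\qquad\psi(y)=y\log y-y+1\ge0 .
\eeq
If $Q/U\to1$ uniformly, Parseval's identity shows that this equals $(\frac12+o(1))V(Q)$, where
\beq
V(Q)=\sum_{S\ne\emptyset}\Big(\E_Q\chi_S+\frac1{2^K-1}\Big)^2\ge\frac{K(K+1)}{2(2^K-1)^2}.
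\eeq
The lower bound is the contribution of $|S|\le2$. For $Q_3$ the remaining terms add up to $O(K^48^{-K})$, so $\theta_K\le(1+o(1))K(K+1)/4^{K+1}$. Each term of (\ref{KL}) for $Q^*$ is at most $\theta_K=o(2^{-K})$, which forces $Q^*/U\to1$ uniformly. It follows that $\theta_K\sim K(K+1)/4^{K+1}$ and $V(Q^*)=O(K^24^{-K})$. By the Cauchy--Schwarz inequality, the left side of (\ref{close}) is at most $2^{K/2}V(Q^*)^{1/2}+O(2^{-K})=O(K2^{-K/2})$. \qed

\section{Exact cancellation of the noise}
\label{app:noise}

We prove Lemma~\ref{lem:noise}. Asymptotic notation refers to $K\to\infty$ at fixed $L$ and $t$, uniformly in $\eta$ and $\pi$.

\subsection{Polynomials}

To a function $f=\sum_S\hat f(S)\chi_S$ of some bits we associate the polynomial $\sum_S\hat f(S)u^{|S|}$. This is the mean of $f$ when the bits are independent and $\E(-1)^{z_j}=u$. Its value at $u=1$ is $f(0)$. It does not change if we symmetrize $f$ or add unused bits, and it is multiplicative for functions of disjoint sets of bits. Symmetric functions of $n$ bits correspond bijectively to polynomials of degree at most $n$. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. It bounds the absolute value of the corresponding symmetric function.

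The density $q$ of $Q_\pi$ has polynomial $T=1-\sum_j\pi_ju^j$. Let $\CC$ be the cone generated by the polynomials of the functions $\E[g(Y)\mid z]$, over all frames in $[K]$ and all $g\ge0$. A symmetric density whose polynomial lies in $\CC$ is realizable. It therefore suffices to find a symmetric function $h$ such that
\beq\label{goal}
0\le h\le3(K\eta)^t\qquad\text{and the polynomial of $q+h$ lies in }\CC .
\eeq
We then take for $Q'$ the law of density $(q+h)/(1+\E h)$, where $\E h$ is the uniform mean.

Put $\rho=1-2\eta$. A set of size $L$, which we call a block, reads 1 or 0 with the respective polynomials
\beq
a=\tfrac12(1-\rho u^L),\qquad A=1-a .
\eeq
Let $\RR$ be the ring of polynomials that are congruent to a constant modulo $u^L$. Call $P\in\RR$ {\it dominant} if $P(0)\ge2\|P-P(0)\|$. A dominant polynomial is a nonnegative combination of $1$ and of the polynomials $1\pm\rho u^j$ with $L\le j\le\deg P$. Each of the latter comes from a single set of size $j$. Hence
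\beq\label{star}
a^iA^{i'}P\in\CC\qquad\text{if $P$ is dominant and }(i+i')L+\deg P\le K .
\eeq
Finally, set
\beq
n_1=(t+1)L,\qquad n_2=n_1\,[1+(2t-1)L],\qquad r=\lfloor(K-n_2)/L\rfloor .
\eeq

\subsection{The terms of highest degree}

Let $T_{top}=\sum_{j\ge(r+1)L}\pi_ju^j$. It involves only degrees above $K-n_2$, so $\|T_{top}\|=O(2^{-K/3})$. Euclidean division gives $T_{top}=u^L(a^tJ+R)$ with $\deg R<tL$. Each of the $t$ divisions by $a$ multiplies norms by $O(K)$, because $(\rho u^L)^l=1-2a\sum_{i<l}(\rho u^L)^i$ and $\rho^{-K}=1+o(1)$. So $\|J\|+\|R\|=o(1)$.

The polynomial $P_*=2\|J\|-u^LJ$ is dominant and has degree at most $K-tL$. We have
\beq\label{top}
T=T'+a^tP_*,\qquad T'=T+T_{top}-u^LR-2\|J\|a^t=c_0-\sum_{L\le j<(r+1)L}\pi'_ju^j .
\eeq
Here $c_0=1+o(1)$, and the real vector $\pi'$ is within $o(1)$ of the binomial law in $\ell_1$ norm.

\subsection{Expansion in the number of odd blocks}

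Write $j=L+c+lL$ with $0\le c<L$ and $0\le l<r$. Put $w_{c,l}=\rho^{-l}\pi'_j$ and $w_{c,r}=0$. Let $\kappa_{r,l}(i)=\E(-1)^{|\Lambda\cap[i]|}$, where $\Lambda$ is a uniform $l$-subset of $[r]$. Then
\beq
(\rho u^L)^l=(A-a)^l(A+a)^{r-l}=\sum_{i=0}^r\binom ri\kappa_{r,l}(i)\,a^iA^{r-i},
\eeq
and therefore
\beq\label{bern}
T'=\sum_{i=0}^r\binom ri a^iA^{r-i}P_i,\qquad
P_i=c_0-\sum_{c=0}^{L-1}u^{L+c}\sum_lw_{c,l}\,\kappa_{r,l}(i).
\eeq
Each $P_i$ lies in $\RR$ and has degree less than $2L$, and $\|P_0\|\le3$. For $i\ge1$, conditioning on whether $1\in\Lambda$ gives
\beq
\kappa_{r,l}(i)=\Big(1-\frac lr\Big)\kappa_{r-1,l}(i-1)-\frac lr\,\kappa_{r-1,l-1}(i-1).
\eeq
Since $|\kappa|\le1$, we obtain, uniformly in $1\le i\le r$,
\beq\label{near1}
\|P_i-1\|\le|c_0-1|+\sum_{c}\sum_{l<r}\Big|\Big(1-\frac lr\Big)w_{c,l}-\frac{l+1}r\,w_{c,l+1}\Big|=o(1).
\eeq
To see the last equality, replace $w$ by the binomial weights, at a cost $o(1)$. Under the binomial law $l/r\to1/2$ in probability, and this law is within $o(1)$ of its shift by $L$ in $\ell_1$ norm. In particular $P_i$ is dominant for all $i\ge1$.

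\subsection{The terms with fewer than $t$ odd blocks}

The terms $i<t$ of (\ref{bern}) add up to $A^{r-t+1}D$, where
\beq\label{Ddef}
D=\sum_{i<t}\binom ri a^iA^{t-1-i}P_i\in\RR,\qquad\deg D<n_1,\qquad\|D\|=O(r^{t-1}).
\eeq
Let $d$ be the symmetric function of $n_1$ bits with polynomial $D$. We claim that
\beq\label{dpos}
d(z)>0\quad\text{for }z\ne0,\qquad\qquad-3(K\eta)^t\le d(0)\le0 .
\eeq

The term $i=0$ of (\ref{Ddef}) contributes at least $-3$ at every point. For $1\le i<t$, (\ref{near1}) shows that $P_i-\frac12$ is the polynomial of a nonnegative function of $2L$ bits, and $\binom ri\ge\frac rt\binom{t-1}i$. So these terms contribute at least $r/(2t)$ times the symmetric function with polynomial $1-A^{t-1}$. The latter is the probability that at least one of $t-1$ randomly placed disjoint blocks reads 1.

If $z\ne0$, some $L$-subset of the $n_1$ bits has odd weight. For the all-one vector this is because $L$ is odd. For any other $z\ne0$, take a subset that contains a one and omits a zero; exchanging the two changes its parity. The probability above is therefore at least $(1-\eta)/\binom{n_1}L$. As $r\to\infty$, the first part of (\ref{dpos}) follows.

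For the second part, evaluate (\ref{top}) and (\ref{bern}) at $u=1$, where $T=0$ and $a=\eta$:
\beq
-(1-\eta)^{r-t+1}d(0)=\sum_{i\ge t}\binom ri\eta^i(1-\eta)^{r-i}P_i(1)+\eta^tP_*(1).
\eeq
The right side lies between $0$ and $2\binom rt\eta^t+\eta^t\le2(K\eta)^t$, and $(1-\eta)^r\ge1-1/K$. This proves (\ref{dpos}).

\subsection{Reading single bits with stars}

The majority of the readings of a star equals its central bit, plus the majority of $2t-1$ independent block readings. The polynomial of $(-1)^{\text{majority}}$ is thus
\beq
\tilde u=u\Big[1-2\sum_{i\ge t}\binom{2t-1}i a^iA^{2t-1-i}\Big].
\eeq
The bracket changes sign when $a$ and $A$ are exchanged, so it is an odd polynomial in $\rho u^L$. Hence $\tilde u\in\RR$. Moreover $u-\tilde u$ is $a^t$ times a polynomial of bounded norm. Since $u-\tilde u$ divides $u^j-\tilde u^j$, it follows that
\beq\label{corr}
D(u)-D(\tilde u)=a^tB,\qquad\deg B\le n_2-tL,\qquad\|B\|=O(r^{t-1}).
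\eeq
The left side lies in $\RR$ and $a^t\equiv2^{-t}$ modulo $u^L$, so $B\in\RR$.

Let $d^+=\max(d,0)$. By (\ref{dpos}) its polynomial is $D^+=D+|d(0)|\,[(1+u)/2]^{n_1}$. Consider a frame of $n_1$ stars and $r-t+1$ blocks. It fits in $[K]$, since the stars occupy $n_2$ positions. Let $g$ be $d^+$ of the $n_1$ majorities if all the blocks read 0, and zero otherwise. This shows that $A^{r-t+1}D^+(\tilde u)\in\CC$.

Let $h$ be $|d(0)|$ times the symmetrized probability that all the majorities and all the block readings of this frame are 0. Then $0\le h\le3(K\eta)^t$, and $h$ has polynomial $A^{r-t+1}[D^+(\tilde u)-D(\tilde u)]$. By (\ref{top}), (\ref{bern}) and (\ref{corr}), the polynomial of $q+h$ is exactly
\beq
A^{r-t+1}D^+(\tilde u)+a^tA^{r-t}\Big[\binom rtP_t+AB\Big]+\sum_{i>t}\binom ri a^iA^{r-i}P_i+a^tP_* .
\eeq
The bracket has degree at most $n_2$. It is dominant by (\ref{near1}), because $AB\in\RR$ and $\|AB\|=O(r^{t-1})=o\big(\binom rt\big)$. By (\ref{star}), every term after the first also lies in $\CC$. This proves (\ref{goal}). \qed

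\section{Supplying the equations}
\label{app:supply}

We prove Lemma~\ref{lem:supply}. A {\it stream} is a list of independent equations of a given size, with independent uniform indices.

\subsection{Equations of every size}

Two streams of sizes $j$ and $k$ can be added term by term, which gives size $j+k$. They can also be {\it merged}, by cancelling a variable as in \cite{BKW}. For each $v$, pair in order of appearance the equations of the two streams whose first index is $v$. Add the two equations of each pair, and forget $v$. The sums have size $j+k-2$. Conditionally on all the first indices, they again form a stream.

Suppose that both streams have length $n'\ge200K^2N$. The mean number of unpaired equations in one stream is at most $\sqrt{n'N/2}\le n'/(20K)$. By the bounded differences inequality, this number exceeds $n'/(4K)$ with probability at most $e^{-N}$. In that case we declare failure. Otherwise we keep $(1-\frac1{4K})n'$ sums.

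Combining $c$ streams with $g\le c-1$ merges gives size $ck-2g$. Every $j\in[L,K]$ has this form with $c\le K$. For $k=3$ take $c=j-2$. For $j\ge k^2$ the interval $[j/k,(j-2)/(k-2)]$ has length at least 2, and we take in it an integer $c\equiv j\pmod 2$. So $2Kn$ input equations give a stream of length $n$ and size $j$. Its noise rate is known and is at most $K\eta_0$. We raise it to exactly $\eta$ by independent flips.

We prepare one stream of each size in $[L,K]$ and, if stars are used, $2t-1$ further streams of size $L+1$. All the merges succeed with probability $1-o(1)$, and conditioning on this does not change the law of the secret and the streams. From a null instance we get null streams.

\subsection{Assembling the frames}

Choose a frame and a vector $y$ for each clause. For a single set, use the next equation of the right size; at most $KM\le n$ are needed. Positions outside the frame receive fresh uniform indices.

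For the stars, draw in advance $KM$ independent uniform centers, and let $d_v$ be the number equal to $v$. Put $\lambda=n/(2N)$ and $\mu=K\alpha$, so that $\mu/\lambda\le e^{-4}$. From each of the $2t-1$ further streams keep a $\Poi(n/2)$ number of equations. We fail if one of these numbers exceeds $n$, which has probability at most $2te^{-n/6}$. Up to this error, the numbers of kept equations with a given first index are independent $\Poi(\lambda)$ variables. We also fail if, for some $v$, one of these streams has fewer than $d_v$ kept equations with first index $v$. Otherwise a star with center $v$ takes the next such equation from each stream. The negations are then drawn as in (\ref{signs}).

Given the centers, the last kind of failure is avoided with probability
\beq
W=\prod_v\varphi(d_v)^{2t-1},\qquad\varphi(d)=\Pr(\Poi(\lambda)\ge d).
\eeq
This event depends only on the centers and on the first indices. Given the centers and the absence of failure, the output therefore has the law that it would have with an unlimited supply. With an unlimited supply the output has law $\PP_{Q'}$, or $\PP_{unif}$ for a null instance.

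Chernoff bounds give $\Pr(d_v>\lambda/2)\le2^{-\lambda/2}$ and $\Pr(\Poi(\lambda)<\lambda/2)\le e^{-\lambda/8}$. When $\lambda\ge\frac12\log^2N$, a union bound proves (a).

For (b), H\"older's inequality gives
\beq\label{holder}
\PP_{Q'}(\EE)^{2t}\le\E[1_\EE W]\ \Big(\E\prod_v\varphi(d_v)^{-1}\Big)^{2t-1}.
\eeq
The $d_v$ are independent $\Poi(\mu)$ variables conditioned on having sum $KM$, an event of probability at least $1/(e\sqrt{KM})$. Using $\varphi(d)\ge\Pr(\Poi(\lambda)=d)$ for $d>\lambda/2$, we get
\beq
\E\,\varphi(\Poi(\mu))^{-1}\le\frac1{1-e^{-\lambda/8}}+\sum_{d>\lambda/2}e^\lambda(\mu/\lambda)^d\le1+4e^{-\lambda/8}.
\eeq
Since $\lambda\ge100K^2\alpha$ and $t\le K$, the last factor in (\ref{holder}) is at most $\exp(e^{-\alpha}N+o(N))$. The additive error $2te^{-n/6}$ is negligible because $\PP_{Q'}(\EE)\ge e^{-N}$. This proves (b). \qed

\section{Solving the formulas above $32\cdot4^K$}
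\label{app:alg}

We prove Theorem~\ref{th:ratio}(a). The algorithm follows the scheme of \cite{AK,Fl,CKV}, with the forcing step of \cite{KSV}. What has to be established is the dependence on $K$.

Split $F$ into two halves $F_1$ and $F_2$. Put $g=\gamma/2$ and $\beta=4^{-K}$. A variable {\it supports} a clause under an assignment if it occupies the only true position of the clause. The algorithm has four steps.
\begin{enumerate}
\item Let $y$ give each variable the value favored by the majority of its occurrences in $F_1$.
\item Start from the set of all variables. Repeatedly remove a variable that supports, under $y$, fewer than $g/2$ clauses of $F_1$ lying inside the current set. The result $\HH$ is the largest set from which no variable can be removed. Assign $y$ on $\HH$.
\item A clause of $F_2$ {\it forces} $v\notin\HH$ if $v$ occupies one position, and all the other positions are on $\HH$ and false. Assign the forced variables.
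\item Search exhaustively each connected component of the remaining variables. Give up if a component has at least $s=\lceil\log N\rceil$ variables.
\end{enumerate}
Let $F\sim\PP_{sat}$ and let $x$ be a uniform solution of $F$.

{\it Few variables are bad.} Call $v$ bad if $y_v\ne x_v$, or if $v$ supports fewer than $3g/4$ clauses of $F_1$ under $x$. Consider first the planted law, and fix a set $B$ of $\beta N$ variables. For one clause, let $X$ be the number of true positions on $B$ minus the number of false ones. Then $|X|\le K$, $\E X\ge K\beta2^{-K}$ and $\E X^2\le2K\beta$. With $\tau=2^{-K}/4$,
\beq
\E e^{-\tau X}\le1-\tau\E X+\tau^2\E X^2\le\exp(-K\beta4^{-K}/8).
\eeq
If $y$ is wrong on all of $B$, the sum of $X$ over $F_1$ is nonpositive. This has probability at most $\exp(-K\beta4^{-K}M/16)\le e^{-2K\beta N}$. The number of clauses of $F_1$ supported by $B$ is binomial with mean $g\beta N$. It falls below three quarters of its mean with probability at most $e^{-g\beta N/32}$. There are at most $(e4^K)^{\beta N}$ sets $B$. So for large $K$ there are at most $2\beta N$ bad variables, except with planted probability $2e^{-\beta N}$. Since $e^{-\gamma/2}<\beta/2$, (\ref{G1}) shows that this holds with probability $1-o(1)$ under $\PP_{sat}$.

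{\it Small sets are sparse.} With probability $1-o(1)$, every nonempty set $W$ of $w\le4\beta N$ variables has fewer than $gw/8$ clauses of $F_1$ with at least two positions on $W$. Indeed, by (\ref{cond}), the probability of a violation at size $w$ is at most
\beq
\binom Nw\binom{M/2}j\Big(\frac{Kw}N\Big)^{2j}\le\Big(\frac{eN}w\Big)^w\Big(8eK2^K\frac wN\Big)^j\le\Big(\frac wN\Big)^{2w},\qquad j=\lceil gw/8\rceil .
\eeq
We used that $8eK2^Kw/N\le(w/N)^{1/3}$ for large $K$. The sum over $w$ is $o(1)$.

{\it The set $\HH$ is large and correct.} Run the removal process from the set of variables that are not bad. Its result is contained in $\HH$. Each removed variable supports under $x$ more than $g/4$ clauses that contain a bad or previously removed variable. Different variables support different clauses. After $2\beta N$ removals, the bad and the removed variables would form a set that is not sparse. Hence $|\HH|\ge(1-4\beta)N$.

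Let $W=\{v\in\HH:y_v\ne x_v\}$, so that $|W|\le2\beta N$. Each $v\in W$ supports under $y$ at least $g/2$ clauses inside $\HH$. Since $x$ satisfies these clauses, each has a second position on $W$. By sparsity $W$ is empty. The values assigned in steps 2 and 3 therefore agree with $x$.

{\it The components are small.} A component with at least $s$ variables gives a tree in the factor graph with a set $W$ of $s$ unassigned variables, $c<s$ clauses, and $s+c-1$ edges labelled by positions. There are at most $(4K)^{s+c}N^sM^c$ such trees. By (\ref{cond}), each is present with probability at most $2^cN^{-(s+c-1)}$. These probabilities add up to at most $sN(32K^2\alpha)^s$.

Fix a tree. Consider the satisfiable formulas that contain it and have the following properties: $|\HH|\ge(1-4\beta)N$, some solution agrees with $y$ on $\HH$, $W$ is disjoint from $\HH$, and no variable of $W$ is forced. For each such formula choose such a solution. Replace $j=\lfloor\gamma s/5\rfloor$ clauses of $F_2$ outside the tree by clauses that force a variable of $W$ to its value in this solution. This can be done in at least $\binom{M/2-s}j(sK|\HH|^{K-1})^j$ ways.

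The new formula is satisfiable, contains the tree, and has the same $y$ and $\HH$. The replaced clauses are exactly those that force a variable of $W$. So each new formula arises from at most $(2N)^{Kj}$ old ones. For large $K$ and $N$,
\beq
\binom{M/2-s}j\Big(\frac{sK|\HH|^{K-1}}{(2N)^K}\Big)^j\ge\Big(\frac{2\gamma s}{5j}\Big)^j\ge2^j .
\eeq
The formulas considered are thus at most a fraction $2^{-j}$ of the satisfiable formulas that contain the tree. The probability of a large component is at most $sN(32K^2\alpha)^s2^{-j}+o(1)$. This is $o(1)$ for large $K$, since $\gamma\ge K\sqrt\alpha$. Step 4 then takes polynomial time, and it succeeds because $x$ extends the partial assignment. \qed

\begin{thebibliography}{99}
\bibitem{Fe02} U. Feige, {\it Relations between average case complexity and approximation complexity}, Proc. STOC (2002).
\bibitem{AMZ} F. Altarelli, R. Monasson and F. Zamponi, {\it Can rare SAT formulas be easily recognized? On the efficiency of message passing algorithms for $K$-SAT at large clause-to-variable ratios}, arXiv:cs/0609101.
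\bibitem{FMV} U. Feige, E. Mossel and D. Vilenchik, {\it Complete convergence of message passing algorithms for some satisfiability problems}, Proc. RANDOM (2006); arXiv:0812.0147.
\bibitem{CKV} A. Coja-Oghlan, M. Krivelevich and D. Vilenchik, {\it Why almost all satisfiable $k$-CNF formulas are easy}, Proc. Analysis of Algorithms (2007).
\bibitem{KSV} M. Krivelevich, B. Sudakov and D. Vilenchik, {\it On the random satisfiable process}, arXiv:0807.4326.
\bibitem{BA02} W. Barthel, A. K. Hartmann, M. Leone, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, Phys. Rev. Lett. {\bf 88}, 188701 (2002).
\bibitem{KMZ} F. Krzakala, M. M\'ezard and L. Zdeborov\'a, {\it Reweighted belief propagation and quiet planting for random $K$-SAT}, arXiv:1203.5521.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala, {\it On the complexity of random satisfiability problems with planted solutions}, arXiv:1311.4821.
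\bibitem{Ah26} A. Ahmadi, K. Banihashem, I. Gholami, M. T. Hajiaghayi and J. Olkowski, {\it Quiet planting for $k$-SAT, multiple solutions of arbitrary geometry}, arXiv:2606.15979.
\bibitem{Be} Q. Berthet, {\it Optimal testing for planted satisfiability problems}, arXiv:1401.2205.
\bibitem{BH} G. Bresler and B. Huang, {\it The algorithmic phase transition of random $k$-SAT for low degree polynomials}, arXiv:2106.02129.
\bibitem{BHLM} A. Basu, J.-T. Hsieh, A. D. Lin and P. Manohar, {\it Solving random planted CSPs below the $n^{k/2}$ threshold}, arXiv:2507.10833.
\bibitem{Al} M. Alekhnovich, {\it More on average case vs approximation complexity}, Proc. FOCS (2003).
\bibitem{ABW} B. Applebaum, B. Barak and A. Wigderson, {\it Public-key cryptography from different assumptions}, Proc. STOC (2010).
\bibitem{CSZ} X. Chen, W. Shu and Z. Zhou, {\it Algorithms for sparse LPN and LSPN against low-noise}, arXiv:2407.19215.
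\bibitem{AOW} S. R. Allen, R. O'Donnell and D. Witmer, {\it How to refute a random CSP}, arXiv:1505.04383.
\bibitem{AN} N. Alon and A. Naor, {\it Approximating the cut-norm via Grothendieck's inequality}, SIAM J. Comput. {\bf 35}, 787 (2006).
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, {\it Algorithmic barriers from phase transitions}, arXiv:0803.2122.
\bibitem{Vy} N. Vyas, {\it Super Strong ETH is false for random $k$-SAT}, arXiv:1810.06081.
\bibitem{LY} A. Lincoln and A. Yedidia, {\it Faster random $k$-CNF satisfiability}, arXiv:1903.10618.
\bibitem{BKW} A. Blum, A. Kalai and H. Wasserman, J. ACM {\bf 50}, 506 (2003).
\bibitem{AK} N. Alon and N. Kahale, SIAM J. Comput. {\bf 26}, 1733 (1997).
\bibitem{Fl} A. Flaxman, {\it A spectral technique for random satisfiable 3CNF formulas}, Proc. SODA (2003).
\end{thebibliography}

\end{document}
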